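\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{result}{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{All-or-none stages in the elimination of a word meaning\\ by a learner with finite memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In the finite-memory model of cross-situational learning due to Holehouse and Blythe, evidence against a candidate meaning builds up with each counter-example, fades between them, and eliminates the meaning once it exceeds a threshold $\Gamma$. We ask how many counter-examples this takes, and whether that number reveals that the learner's memory is graded. We consider a single competing meaning, Poisson exposures, a target that is always inferred, and any $\Gamma>1$. Our main finding is that the number of counter-examples is distributed exactly as one plus a sum of $\lceil\Gamma\rceil-1$ geometric and $\lceil\Gamma\rceil-1$ Bernoulli variables, all independent, whose parameters are given by the zeros of two explicit polynomials. It is therefore reproduced by a learner who moves through $2\lceil\Gamma\rceil-1$ discrete states and never forgets, and by no Markov chain with fewer transient states. For exponential forgetting we further bound the difficulty of every stage but one uniformly in $\Gamma$, find the stage probabilities at large thresholds, and obtain an exact equation for the elimination rate. Counts of counter-examples, taken without their timing, thus cannot separate this graded learner from an all-or-none one.
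\end{abstract}

\section{Introduction}

A child who hears a new word can usually think of several things that it might mean. One way to decide between them is to discard those that fail to recur when the word is used again. Mathematical models show that this form of cross-situational learning copes with very large lexicons, provided that the learner has perfect recall \citep{Smith2006,Blythe2010}. \citet{Holehouse2018} removed this proviso. In their model, associations decay between exposures, and a meaning is discarded only when its association trails that of the target by more than a threshold $\Gamma$. They computed the late-time rate of elimination by diagonalizing a discretized master equation, approximated it for fast forgetting or large thresholds, and noted that a general expression for it was lacking.

This learner sits on one side of a long-running debate. Some accounts of word learning appeal to graded associations, and others to discrete states of knowledge that change abruptly \citep{Medina2011,Trueswell2013}. The two can behave similarly in simulations and experiments \citep{Yu2012,Yurovsky2015}. An older version of the debate concerned all-or-none models, in which the learner passes through a few stages, each completed with a fixed probability per trial \citep{Bower1961,Restle1965}. A standard test of such models is the distribution of the number of trials needed to reach a criterion.

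Our aim in this work is to apply that test to the finite-memory learner. We ask how many \emph{counter-examples} (uses of the word in which a competing meaning is absent) are needed to eliminate that meaning. The learner has a continuum of states and is continually losing ground, so one would expect the answer to involve infinitely many relaxation modes. We find that, under Poisson exposure, it involves exactly $\lceil\Gamma\rceil-1$. Moreover, the whole distribution coincides with that of an all-or-none learner who never moves backwards.

The underlying first-passage problem also describes a leaky neuron that receives equal excitatory impulses \citep{Stein1965}, and has mostly been studied in real time. Piecewise solutions of its transform equations go back to \citet{Tsurui1976}. For $1<\Gamma<2$, \citet{Vidybida2017} obtained the density and mean of the passage time, and \citet{Vidybida2020} its moment-generating function. For higher thresholds, \citet{Kravchuk2016} reduced the density to differential equations driven by multiple integrals, whose dimension grows with time. A closely related recursion arises in change-point detection, where \citet{Polunchenko2010} used the fact that its kernel has rank one when the threshold is low. These low-threshold solutions correspond to the case of a single mode. To our knowledge, the factorization into stages at arbitrary threshold is new.

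Passage times are known to be sums of independent exponential or geometric variables for birth-and-death chains, and for other chains that climb one state at a time and have a suitable spectrum \citep{Karlin1959,Brown1987,Fill2009}. Those theorems do not apply here, because a counter-example carries the learner past a continuum of states. We instead combine total positivity, whose use in passage problems is due to \citet{Karlin1964}, with a recursion of the kind that \citet{Heilmann1972} used to locate zeros of partition functions.

This paper is organized as follows. Section~\ref{sec:mod} defines the model and Section~\ref{sec:stages} gives the decomposition into stages. In Section~\ref{sec:hard} we determine how difficult the stages are, and in Section~\ref{sec:time} we return to real time and the elimination rate. Section~\ref{sec:disco} discusses implications and limitations. The proofs are in the appendices.

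\section{Modeling the elimination of a meaning}
\label{sec:mod}

\subsection{Model definition}

We follow \citet{Holehouse2018}. A word is presented as a Poisson process with rate $\phi$. Its target meaning is inferred on every occasion, and a competing meaning is inferred independently with probability $a<1$. Each inference adds one unit to the corresponding association, and associations decay exponentially at rate $\kappa>0$.

Only the \emph{gap} $x$ between the two associations matters. It starts at zero, decays at rate $\kappa$, and jumps by one at each counter-example. Counter-examples arrive at rate $\nu=\phi(1-a)$, and the competitor is eliminated when $x$ first exceeds $\Gamma$. We assume $\Gamma>1$ throughout, and write
\begin{equation}
\theta=\frac{\nu}{\kappa}\;,\qquad g=\Gamma-1\;,\qquad d=\lceil\Gamma\rceil-1\;.
\end{equation}
Thus $\theta$ is the mean number of counter-examples in one memory lifetime.

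Our main result holds more generally. We may let the gap decay according to $\dot x=-v(x)$, where $v$ is continuous and positive on $(0,\infty)$ and $\int_0^1\dd x/v(x)=\infty$. We call this a \emph{general decay law}. Exponential forgetting is the case $v(x)=\kappa x$, while $v(x)=\kappa x^{1+1/\beta}$ with $\beta>0$ makes the gap fade as $t^{-\beta}$. Note that the law acts on the gap as a whole, and not on separate traces of each episode.

\subsection{Counting counter-examples}

Let $T$ be the time of elimination and $N$ the number of counter-examples received up to and including that time. We write $F(z)=\E z^N$. When $a=0$, $N$ is simply the number of exposures to the word. Define
\begin{equation}
\Phi(x)=\exp\left(\nu\int_1^x\frac{\dd u}{v(u)}\right)\;,\qquad \omega(y)=\frac{\Phi'(y)}{\Phi(y+1)}\;.
\end{equation}
The function $\Phi$ is strictly increasing, with $\Phi(0^+)=0$ and $\Phi(1)=1$. The weight $\omega$ is positive, continuous, and integrable at the origin. For exponential forgetting,
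\begin{equation}
\label{omega}
\Phi(x)=x^\theta\;,\qquad \omega(y)=\theta\,y^{\theta-1}(1+y)^{-\theta}\;.
\end{equation}

The gap takes a time $\int_y^x\dd u/v(u)$ to fall from $x$ to $y$, and the probability that no counter-example intervenes is $\Phi(y)/\Phi(x)$. Let $y_j$ be the gap just before counter-example $j+1$. Then $y_0=0$, and $(y_j)$ is a Markov chain with
\begin{equation}
\label{chain}
\Prob(y_{j+1}\le y'\mid y_j=y)=\frac{\Phi(y')}{\Phi(y+1)}\quad(0<y'\le y+1)\;,\qquad N=1+\min\{j:y_j>g\}\;.
\end{equation}

\section{Elimination as a sequence of stages}
\label{sec:stages}

The distribution of $N$ is governed by the polynomial
\begin{equation}
\label{Xi}
\Xi(z)=1+\sum_{j=1}^{d}(-z)^jI_j\;,\qquad
I_j=\int_{\substack{0<u_1,\ u_j\le g\\ u_{i+1}>u_i+1}}\ \prod_{i=1}^j\omega(u_i)\,\dd u_i\;.
\end{equation}
This is the partition function, at fugacity $-z$, of hard rods of unit length whose centers lie in $(0,g]$. At most $d$ rods fit, and $I_d>0$.

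\begin{result}
\label{res:stages}
For any $\Gamma>1$, $\nu>0$ and general decay law, the following hold.
\begin{enumerate}
\item[(a)] We have $\Xi(z)=\prod_{i=1}^d(1-\mu_iz)$ with $1>\mu_1>\dots>\mu_d>0$.
\item[(b)] There are $b_1,\dots,b_d\in(0,1]$ such that, in distribution,
\begin{equation}
\label{decomp}
N=1+\sum_{i=1}^d(B_i+G_i)\;.
\end{equation}
Here all terms are independent, $B_i$ is Bernoulli with mean $b_i$, and $\Prob(G_i=n)=(1-\mu_i)\mu_i^{n-1}$ for $n\ge1$. Equivalently,
\begin{equation}
\label{product}
F(z)=z\prod_{i=1}^d\frac{(1-\mu_i)\,z\,(1-b_i+b_iz)}{1-\mu_iz}\;.
\end{equation}
\item[(c)] $N$ is distributed as the absorption time of a Markov chain with $2d+1$ transient states that never returns to a state it has left. No time-homogeneous Markov chain with fewer transient states has this absorption time.
\end{enumerate}
\end{result}

The proof is in Appendix~\ref{app:gf}, where Eq.~(\ref{A}) gives the numerator of (\ref{product}), and hence the $b_i$, explicitly.

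The chain in part (c) is an all-or-none learner who takes one step per counter-example. After an initial step, this learner faces $d$ stages in turn. Stage $i$ begins, with probability $b_i$, with a delay of one step. Thereafter each counter-example either completes the stage or, with probability $\mu_i$, changes nothing. Progress is never lost. The decay law affects the values of $\mu_i$ and $b_i$, but has no influence on the number of stages.

Several properties of the learning curve follow at once. The mean is
\begin{equation}
\E N=1+\sum_{i=1}^d\left(b_i+\frac1{1-\mu_i}\right)\;.
\end{equation}
Partial fractions show that $\Prob(N>j)=\sum_{i=1}^dc_i\mu_i^j$ holds exactly for all $j>d$, with nonzero constants $c_i$. Finally, a convolution of log-concave distributions is log-concave. The chance that the next counter-example is decisive, given that none has been so far, therefore never decreases, despite the forgetting.

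As an example, take exponential forgetting with $\theta=1$ and $\Gamma=3$. Then $I_1=\ln3$ and $I_2=\int_1^2\ln u\,\dd u/(1+u)\approx0.14722$, and we find
\begin{equation}
\mu_1\approx0.9424\;,\quad \mu_2\approx0.1562\;,\quad b_1=1\;,\quad b_2=\frac{(2\ln2-1)\ln\frac32-I_2}{\Xi(1)}\approx0.1936\;,
\end{equation}
so that $\E N\approx20.74$. As a check, (\ref{product}) gives $\Prob(N=4)=\Xi(1)(1-b_2)\approx0.03920$. Direct integration of (\ref{chain}) gives the same value, $\int_1^2\frac{u-1}{u+1}\ln\frac2u\,\dd u$.

\section{Difficulty of the stages}
\label{sec:hard}

In this example, the first stage accounts for about $17$ of the $21$ counter-examples. For exponential forgetting, it turns out that only one stage can become arbitrarily slow as the threshold is raised.

\begin{result}
\label{res:hard}
Suppose that forgetting is exponential, and set $\mu_i=0$ for $i>d$.
\begin{enumerate}
\item[(a)] At fixed $\theta$, each $\mu_i$ is a nondecreasing function of $\Gamma$, and
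\begin{equation}
\label{mubound}
\mu_i\le\lim_{\Gamma\to\infty}\mu_i=\frac{\theta}{\theta+i-1}\;.
\end{equation}
\item[(b)] If $\Gamma\to\infty$ with $\theta/\Gamma\to c\in(0,\infty)$, the empirical distribution of $\mu_1,\dots,\mu_d$ converges weakly to the distribution of
\begin{equation}
\label{profile}
\frac cX\,\e^{-c/X}\;\frac{\sin U}{U}\,\e^{U\cot U}\;,
\end{equation}
where $X$ and $U$ are independent and uniform on $(0,1)$ and $(0,\pi)$, respectively.
\end{enumerate}
\end{result}

This is proved in Appendix~\ref{app:large}. By (\ref{decomp}) and (\ref{mubound}), we may write $N=G_1+D$, where $D$ is independent of $G_1$ and
\begin{equation}
\E D\le 2d+\theta H_{d-1}\;,\qquad H_n=\sum_{i=1}^n\frac1i\;.
\end{equation}
\citet{Holehouse2018} found that learning times grow extremely quickly with the threshold. We now see that, up to a term of order $\Gamma+\theta\ln\Gamma$, the whole of $\E N$ comes from a single stage. Shifting $G_1$ by $n$ changes its distribution by $1-\mu_1^n\le n(1-\mu_1)$ in total variation, so the distance between $N$ and $G_1$ is at most $(1-\mu_1)(2d+\theta H_{d-1})$. When this is small, the associative learner is close to the one-step all-or-none learner of \citet{Bower1961}.

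Part (b) describes a learner whose memory grows in proportion to the threshold. The support of (\ref{profile}) ends at $c\,\e^{1-c}<1$ when $c>1$, and reaches $1$ when $c\le1$. The change occurs where the gap that can be sustained on average, which is $\theta$, equals the threshold.

\section{Elimination rates in real time}
\label{sec:time}

The number $N$ and the intervals between counter-examples are dependent, since short intervals favor early elimination. Nevertheless, the stages determine the distribution of $T$. We write $F_\alpha$ and $\mu_i(\alpha)$ for the quantities above when $\theta$ is replaced by $\alpha$.

\begin{result}
\label{res:time}
Suppose that forgetting is exponential.
\begin{enumerate}
\item[(a)] For $z\ge0$ and $s>-\nu$, put $\alpha=\theta+s/\kappa$. Then
\begin{equation}
\label{joint}
\E\left[z^N\e^{-sT}\right]=F_\alpha(z\theta/\alpha)\;.
\end{equation}
This is given by (\ref{product}) if $z\theta\mu_1(\alpha)<\alpha$, and is infinite otherwise.
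\item[(b)] The elimination rate $r=-\lim_{t\to\infty}t^{-1}\ln\Prob(T>t)$ equals $\nu\lambda$, where $\lambda$ is the unique solution in $(0,1)$ of
\begin{equation}
\label{lambda}
\lambda=1-\mu_1\big(\theta(1-\lambda)\big)\;.
\end{equation}
\item[(c)] For all $t\ge0$,
\begin{equation}
\label{bracket}
\e^{-rt}\le\Prob(T>t)\le C\,\e^{-rt}\;,\qquad C=\frac{\Gamma^{\theta(1-\lambda)}}{1-\lambda}\;.
\end{equation}
At fixed $\Gamma$, $C\to1$ as $\theta\to0$.
\end{enumerate}
\end{result}

The proof is in Appendix~\ref{app:time}. For $\Gamma<2$, setting $z=1$ in (\ref{joint}) recovers the formula of \citet{Vidybida2020}.

The number $\lambda$ is the one that \citet{Holehouse2018} approximate numerically and denote $\lambda(k)$, with $k=1/\theta$. Equation~(\ref{lambda}) identifies it as the success probability of the hardest stage, evaluated at the reduced exposure rate $\nu-r$. Equivalently, it is the smallest positive root of
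\begin{equation}
1+\sum_{j=1}^d(-\theta)^j\int_{\substack{0<u_1,\ u_j\le g\\ u_{i+1}>u_i+1}}\ \prod_{i=1}^j\left(\frac{u_i}{1+u_i}\right)^{\theta(1-\lambda)}\frac{\dd u_i}{u_i}=0\;.
\end{equation}

Part (c) controls the single-exponential approximation on which their learning times rest. The time $t^\star$ at which $\Prob(T>t^\star)=\epsilon$ lies between $\ln(1/\epsilon)/r$ and $\ln(C/\epsilon)/r$, and the ratio of these bounds tends to one for rare words. If words are learnt independently and each has one competitor, the bounds (\ref{bracket}) for the separate words combine to bracket the probability that the whole lexicon has been learnt.

\section{Discussion}
\label{sec:disco}

We set out to find how many counter-examples a forgetful learner needs, and whether this number shows that its memory is graded. Under Poisson exposure it does not, since the same distribution arises from a learner with $2\lceil\Gamma\rceil-1$ states and perfect retention. A good fit of an all-or-none model to such counts would therefore not be evidence against decaying associations. The agreement is exact, so a larger sample would not help.

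The two learners do differ in their response to timing. If counter-examples are evenly spaced, the associative learner needs a fixed number of them or never succeeds, whereas the all-or-none learner is unaffected. Experiments that aim to separate the two should thus record or manipulate the intervals between exposures.

The scope of the equivalence is limited in several ways. It concerns counter-examples, and not all exposures. When $a>0$, the total number of exposures has the generating function $\E[z^N\e^{-\phi a(1-z)T}]$, which (\ref{joint}) supplies, but we do not claim a finite-state description of it. It also concerns one competitor at a time. Competitors of the same word share their exposure times, and we have not found their joint distribution. Finally, the proof uses the facts that the gap only jumps upwards and that the intervals are exponential. Whether any of this structure survives when the target is sometimes missed, or when words arrive in bursts, remains open.

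\appendix

\section{Calculating the generating function}
\label{app:gf}

Here we prove Result~\ref{res:stages}. We show that $F$ is rational, find the degree of its numerator, and then locate its poles and zeros.

\subsection{Rational form}
\label{app:rational}

Put $h(y)=\Phi(y+1)$, so that $h(0)=1$. For bounded functions $f$ on $[0,g]$, define
\begin{equation}
\langle f\rangle=\int_0^gf\omega\,\dd u\;,\qquad (Vf)(y)=\int_{y+1<u\le g}f(u)\,\omega(u)\,\dd u\;,\qquad Kf=\langle f\rangle\one-Vf\;,
\end{equation}
where $\one$ is the constant function. By (\ref{chain}), the transition density from $y$ to $u\le y+1$ is $\omega(u)h(u)/h(y)$. The factors of $h$ telescope along a path, so
\begin{equation}
\Prob(N>j+1)=(K^jh)(0)\qquad(j\ge0)\;.
\end{equation}
The key observation is that $K$ differs from a rank-one operator by a nilpotent one. Each application of $V$ raises the argument by more than $1$, and $d\ge g$, so $V^d=0$. Hence
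\begin{equation}
R=(1+zV)^{-1}=\sum_{j=0}^{d-1}(-z)^jV^j\;.
\end{equation}
Since $I_j=\langle V^{j-1}\one\rangle$, we also have $\Xi(z)=1-z\langle R\one\rangle$.

For small $|z|$, the function $f=\sum_{j\ge0}z^jK^jh$ satisfies $(1+zV)f=h+z\langle f\rangle\one$. Thus $f=Rh+z\langle f\rangle R\one$, and averaging gives $\langle f\rangle=\langle Rh\rangle/\Xi$. Now
\[
F(z)=1-(1-z)\sum_{j\ge0}z^j\,\Prob(N>j)=z+z(z-1)f(0)\;.
\]
Consequently $\Xi F=A$, first for small $|z|$ and then throughout $|z|<1$, where
\begin{equation}
\label{A}
A(z)=z\,\Xi(z)+z(z-1)\Big[\Xi(z)\,(Rh)(0)+z\,(R\one)(0)\,\langle Rh\rangle\Big]
\end{equation}
is a polynomial of degree at most $2d+1$. This is an instance of the inversion principle for heaps of pieces \citep{Viennot1986}, the pieces being unit rods. The calculation is unchanged if $\omega\,\dd u$ is replaced by a measure on a finite grid.

\subsection{Degree of the numerator}
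\label{app:degree}

The coefficient of $z^{2d+1}$ in (\ref{A}) is
\begin{equation}
\Delta=(V^{d-1}\one)(0)\,\langle V^{d-1}h\rangle-\langle V^{d-1}\one\rangle\,(V^{d-1}h)(0)\;.
\end{equation}
We claim that $\Delta>0$. For $d=1$ this holds because $h$ is strictly increasing. For $d\ge2$, let $\rho_1(y)=1$ and $\sigma_1(y)=\int_0^{y-1}\omega\,\dd u$ for $y>1$. For $y>j+1$, let
\[
\rho_{j+1}(y)=\int_j^{y-1}\rho_j\omega\,\dd u\;,\qquad \sigma_{j+1}(y)=\int_j^{y-1}\sigma_j\omega\,\dd u\;.
\]
Extend $\rho_j$ and $\sigma_j$ by zero to $y\le j$. Changing the order of integration gives $(V^jf)(0)=\langle f\rho_j\rangle$ and $\langle V^jf\rangle=\langle f\sigma_j\rangle$.

The ratio $\sigma_1/\rho_1$ is strictly increasing. The ratio $\sigma_{j+1}/\rho_{j+1}$ at $y$ is the average of $\sigma_j/\rho_j$ over $(j,y-1)$ with the positive weight $\rho_j\omega$. By induction, every one of these ratios is strictly increasing. Therefore $\Delta/\langle\rho_{d-1}\rangle^2$ is the covariance of two strictly increasing functions, $h$ and $\sigma_{d-1}/\rho_{d-1}$, under the density proportional to $\rho_{d-1}\omega$ on $(d-1,g]$. It is thus positive.

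\subsection{Zeros of the denominator}
\label{app:poles}

Real zeros are to be expected, since hard rods are a continuous analog of the claw-free graphs treated by \citet{Chudnovsky2007}. We give a direct argument, which also shows that the zeros are simple and monotone in the threshold.

Write $\Xi_x$ for the polynomial (\ref{Xi}) with $g$ replaced by $x$. Set $\Xi_x=1$ and $\omega(x)=0$ for $x\le0$. Separating off the rightmost rod gives
\begin{equation}
\label{rec}
\Xi_x(z)=\Xi_{x'}(z)-z\int_{x'}^x\omega(y)\,\Xi_{y-1}(z)\,\dd y\qquad(x'\le x)\;.
\end{equation}
Fix $z$ with $\im z>0$. We claim that whenever $x-1\le x'\le x$, neither $\Xi_x$ nor $\Xi_{x'}$ vanishes at $z$, and the ratio $q=\Xi_{x'}/\Xi_x$ satisfies
\begin{equation}
\label{pick}
\im q\ge0\;,\qquad \im(zq)>0\;.
\end{equation}
We use induction on $\lceil x+x'\rceil$. If $x+x'\le-1$, then $x\le0$ and $q=1$. Otherwise, for each $y\in[x',x]$ we have $x'-1\le y-1\le x'$ and $(y-1)+x'\le x+x'-1$, so the claim holds for the pair $(y-1,x')$. Hence $\Xi_{x'}(z)\ne0$, and $Y=\int_{x'}^x\omega(y)\,\Xi_{y-1}/\Xi_{x'}\,\dd y$ satisfies $\im Y\ge0$ and $\im(zY)\ge0$. By (\ref{rec}),
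\[
\Xi_x/\Xi_{x'}=1-zY=z\,(z^{-1}-Y)\;.
\]
Since $\im(z^{-1}-Y)<0$, this is nonzero. The identities $q=1/(1-zY)$ and $zq=1/(z^{-1}-Y)$ then give (\ref{pick}).

All zeros of $\Xi_x$ are therefore real. They are positive, because $\Xi_x(z)\ge1$ for $z\le0$. Furthermore, a real rational function with $\im q\ge0$ in the upper half-plane has only simple poles on the real axis, and their residues are negative.

Suppose that $z_0$ were a multiple zero of $\Xi_x$. Since the poles of $q$ are simple, $\Xi_{x'}(z_0)=0$ for all $x'\in[x-1,x]$. If this interval lies in $(0,\infty)$, differentiating (\ref{rec}) shows that the same holds on $[x-2,x-1]$. Repeating the step, we reach an interval containing $0$, which contradicts $\Xi_0=1$. So the zeros are simple.

Each zero $z_i(x)$ is thus differentiable in $x$, and (\ref{rec}) gives
\begin{equation}
\label{mono}
\frac{\dd z_i}{\dd x}=z_i\,\omega(x)\,\frac{\Xi_{x-1}(z_i)}{\partial_z\Xi_x(z_i)}\le0\;,
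\end{equation}
because the last factor is the residue of $\Xi_{x-1}/\Xi_x$ at $z_i$. The coefficients of $\Xi_x$ are continuous in $x$, so when the degree rises the new reciprocal zero starts from $0$. Hence the ordered reciprocals $\mu_i=1/z_i$ are nondecreasing in $\Gamma$.

\subsection{Zeros of the numerator}
\label{app:zeros}

A matrix is \emph{totally nonnegative} (TN) if all its minors are nonnegative. We use the following standard facts \citep[see][]{Pinkus2010}. Products of TN matrices are TN. A square TN matrix has real nonnegative eigenvalues, and is a limit of invertible TN matrices. If $P$ is TN and invertible, then $SP^{-1}S$ is TN, where $S={\rm diag}(1,-1,1,\dots)$.

Modify the chain (\ref{chain}) by rounding each new state up to a multiple of $1/L$, where $L$ is a positive integer. The probability of moving from $y$ to a grid point $u\in(0,y+1]$ is then $[\Phi(u)-\Phi(u-1/L)]/h(y)$. Appendix~\ref{app:rational} applies to this chain, with $\omega\,\dd u$ replaced by the measure $\omega_L$ that has mass $[\Phi(u)-\Phi(u-1/L)]/h(u)$ at each grid point $u\in(0,g]$. Call the resulting objects $K_L$, $V_L$, $\Xi_L$, $A_L$ and $F_L$.

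As $L\to\infty$, $\omega_L$ converges weakly to $\omega\,\dd u$. The coefficients of $\Xi_L$ and $A_L$ are polynomials in multiple integrals of bounded functions, whose discontinuities lie on finitely many hyperplanes. Hence $\Xi_L\to\Xi$ and $A_L\to A$ coefficientwise.

Label the grid points in $[0,g]$ by $0,\dots,n-1$. Let $Q$ be the matrix of transition probabilities among them, and $p$ the column of probabilities of moving above $g$. The matrix $Q$ is conjugate to $K_L$ by the diagonal matrix $h$, and $V_L$ is nilpotent. The determinant formula for a rank-one perturbation therefore gives
\begin{equation}
\label{det}
\det(1-zQ)=\det(1-zK_L)=\Xi_L(z)\;.
\end{equation}

The matrix $(Q\,|\,p)$ is TN. To see this, start from the zero--one matrix that indicates $u\le y+1$, which is a submatrix of the TN lower triangular matrix of ones. Rescale its rows and columns by nonnegative factors to obtain the transition probabilities, and then add together the final block of columns, those with $u>g$. Both operations preserve total nonnegativity.

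Let $P$ be the $n\times n$ TN matrix obtained by deleting the first column of $(Q\,|\,p)$. Let $J$ be the $n\times n$ matrix with ones immediately below the diagonal and zeros elsewhere, which is also TN. Now $F_L(z)/z$ is component $0$ of $(1-zQ)^{-1}zp$. By Cramer's rule and (\ref{det}), $A_L(z)/z$ is the determinant of $1-zQ$ with its first column replaced by $zp$. Moving this column to the end and negating the other $n-1$ columns leaves the determinant unchanged, so
\begin{equation}
A_L(z)=z\det(zP-J)\;.
\end{equation}
If $P$ is invertible, put $M=SP^{-1}S$. Since $SJS=-J$, we have $P^{-1}J=-SMJS$, and so
\[
\det(zP-J)=\det P\,\det(z+MJ)\;.
\]
The matrix $MJ$ is TN, so all zeros of this polynomial lie in $(-\infty,0]$. By Hurwitz's theorem, this property passes to any limit that is not identically zero. We approximate $P$ by invertible TN matrices, and then let $L\to\infty$. As $A\not\equiv0$ by Appendix~\ref{app:degree}, all zeros of $A$ lie in $(-\infty,0]$.

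\subsection{Completing the proof}

The zeros of $\Xi$ are positive and those of $A$ are not, so $F=A/\Xi$ is in lowest terms. Since $|F|\le1$ in the open unit disc, $\Xi$ has no zero in $(0,1]$. With Appendix~\ref{app:poles}, this proves part (a).

After $j$ counter-examples the gap is at most $j$, and $d<\Gamma$. Hence $N\ge d+1$, and $z^{d+1}$ divides $A$. The quotient has degree exactly $d$ and zeros in $(-\infty,0]$, so it is proportional to $\prod_{i=1}^d(1-b_i+b_iz)$ with $b_i\in(0,1]$. Equation~(\ref{A}) gives $A(1)=\Xi(1)$, which fixes the normalization and proves part (b).

The chain described in Section~\ref{sec:stages} has one initial state, $d$ delay states and $d$ waiting states. Conversely, by Cramer's rule, the absorption time of any chain with $n$ transient states has a generating function that is a ratio of polynomials of degree at most $n$. The numerator of $F$ in lowest terms has degree $2d+1$, so $n\ge2d+1$. This proves part (c).

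\section{Calculating stage probabilities: large thresholds}
\label{app:large}

Here we prove Result~\ref{res:hard}. By (\ref{det}) and Newton's identities, the trace of $K_L^m$ is the $m$th power sum of the reciprocal zeros of $\Xi_L$. Letting $L\to\infty$ gives
\begin{equation}
\label{trace}
\sum_i\mu_i^m=\int_{\substack{0<y_i\le g\\ y_i\le y_{i-1}+1}}\ \prod_{i=1}^m\omega(y_i)\,\dd y_i\;,
\end{equation}
where the indices on the right are cyclic, so that $y_0=y_m$.

\subsection{Fixed memory}

Monotonicity in $\Gamma$ was shown in (\ref{mono}). Denote the limits by $\bar\mu_i$. By monotone convergence, $\sum_i\bar\mu_i^m$ is the integral (\ref{trace}) without the constraints $y_i\le g$.

For $m\ge2$, substitute $u_i=y_i/(1+y_{i-1})$. This maps the interior of the domain bijectively onto $(0,1)^m$, because the cyclic equations $y_i=u_i(1+y_{i-1})$ have a unique solution, which is positive, for each such $u$. The Jacobian is
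\[
\det\frac{\partial u}{\partial y}=\frac{1-u_1\cdots u_m}{\prod_i(1+y_i)}\;.
\]
By (\ref{omega}), the integrand is $\prod_i\theta u_i^{\theta-1}/\prod_i(1+y_i)$. Therefore
\begin{equation}
\sum_i\bar\mu_i^m=\int_{(0,1)^m}\frac{\prod_i\theta u_i^{\theta-1}\,\dd u_i}{1-u_1\cdots u_m}=\sum_{j=0}^\infty\left(\frac{\theta}{\theta+j}\right)^m<\infty\;.
\end{equation}
Taking $m$th roots and letting $m\to\infty$ shows that the largest terms on the two sides agree. Removing them and repeating gives $\bar\mu_i=\theta/(\theta+i-1)$ for every $i$, which is part (a).

\subsection{Memory proportional to the threshold}

In (\ref{trace}), put $y_1=\Gamma x$ and use the increments $y_i-y_{i-1}$ as the remaining variables. These are at most $1$ and sum to zero. They therefore range over a fixed simplex, whose volume in $m-1$ of these coordinates is $m^{m-1}/(m-1)!=m^m/m!$.

For $x\in(0,1)$ and bounded $s$, we have $\omega(\Gamma x+s)\to(c/x)\e^{-c/x}$. Also, with $\eta=1/(1+y)$, we have $\omega(y)=\theta\eta(1-\eta)^{\theta-1}\le2/\e$ once $\theta\ge2$. Dominated convergence gives
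\begin{equation}
\label{moments}
\frac1d\sum_{i=1}^d\mu_i^m\to\frac{m^m}{m!}\int_0^1\left(\frac cx\,\e^{-c/x}\right)^m\dd x\qquad(m\ge1)\;.
\end{equation}
We now use the known identity \citep{Bouwkamp1986}
\begin{equation}
\frac{m^m}{m!}=\frac1\pi\int_0^\pi\left(\frac{\sin u}{u}\,\e^{u\cot u}\right)^m\dd u\;.
\end{equation}
It follows by evaluating Hankel's integral $(2\pi i)^{-1}\int\e^{m\zeta}\zeta^{-m-1}\dd\zeta$ along $\zeta=u\cot u+iu$ for $|u|<\pi$, where $\e^\zeta/\zeta$ is real. The limits (\ref{moments}) are thus the moments of (\ref{profile}). All the distributions involved are supported in $[0,1]$, so convergence of moments proves part (b).

\section{Calculating the elimination rate}
\label{app:time}

Here we prove Result~\ref{res:time}.

\subsection{The joint transform and its singularity}

The event $N=n$ is determined by the first $n$ intervals between counter-examples, and on this event $T$ is their sum. Multiplying the density $\nu\e^{-\nu\tau}$ of one interval by $\e^{-s\tau}$ gives $\nu/(\nu+s)=\theta/\alpha$ times the exponential density with rate $\nu+s$. Doing this for each interval and summing over $n$ proves (\ref{joint}). The condition for finiteness follows from (\ref{decomp}).

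The function $\mu_1(\alpha)$ is continuous, because the coefficients of $\Xi$ are. We have $\omega(y)/\alpha=y^{-1}[y/(1+y)]^\alpha$, and $y/(1+y)\le g/\Gamma<1$ on $(0,g]$. Taking $m$th roots in (\ref{trace}) and letting $m\to\infty$ therefore gives
\[
\frac{\mu_1(\alpha')}{\alpha'}\le\left(\frac g\Gamma\right)^{\alpha'-\alpha}\frac{\mu_1(\alpha)}{\alpha}\qquad(\alpha'>\alpha)\;.
\]
So $\mu_1(\alpha)/\alpha$ is strictly decreasing. Next, $\sum_i\mu_i(\alpha)=I_1\ge(g/\Gamma)^\alpha$, and (\ref{mubound}) yields
\begin{equation}
\label{small}
\mu_1(\alpha)\ge(g/\Gamma)^\alpha-\alpha H_{d-1}\to1\qquad(\alpha\to0)\;.
\end{equation}
Since $\mu_1(\theta)<1$, there is a unique $\alpha^\star\in(0,\theta)$ with $\mu_1(\alpha^\star)=\alpha^\star/\theta$. Putting $\alpha^\star=\theta(1-\lambda)$ turns this into (\ref{lambda}). By (\ref{joint}), for $0\le\sigma<\nu$ the expectation $\E\,\e^{\sigma T}$ is finite precisely when $\sigma<\nu\lambda$.

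\subsection{Bounds on the survival probability}

Let $S_x(t)$ be the probability that the gap, started from $x\in[0,\Gamma]$, has not exceeded $\Gamma$ by time $t$. Using the same counter-examples for different starting points shows that $S_x(t)$ is nonincreasing in $x$. The Markov property then gives
\begin{equation}
S_0(t+t')\le S_0(t)S_0(t')\;,\qquad S_\Gamma(t+t')\ge S_\Gamma(t)S_\Gamma(t')\;.
\end{equation}
By the first inequality and Fekete's lemma, the limit $r$ exists and $S_0(t)\ge\e^{-rt}$. This limit is the abscissa of convergence of $\E\,\e^{\sigma T}$, so $r=\nu\lambda$, which proves part (b).

By the second inequality, $S_\Gamma(t)^n\le S_\Gamma(nt)\le S_0(nt)$. Letting $n\to\infty$ gives $S_\Gamma(t)\le\e^{-rt}$. In the absence of counter-examples, the gap decays from $\Gamma$ to $1$ in a time $t_0=\kappa^{-1}\ln\Gamma$. Hence $S_\Gamma(t+t_0)\ge\e^{-\nu t_0}S_1(t)$, and so
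\[
S_1(t)\le\e^{(\nu-r)t_0}\e^{-rt}=\Gamma^{\theta(1-\lambda)}\e^{-rt}\;.
\]
Conditioning on the time of the first counter-example, we obtain
\begin{equation}
S_0(t)=\e^{-\nu t}+\int_0^t\nu\e^{-\nu\tau}S_1(t-\tau)\,\dd\tau\le\e^{-\nu t}+C\left(\e^{-rt}-\e^{-\nu t}\right)\le C\,\e^{-rt}\;,
\end{equation}
where the last step uses $C\ge1$. Finally, (\ref{lambda}) and (\ref{small}) show that $\lambda\to0$ as $\theta\to0$, and so $C\to1$. This proves part (c).

\end{document}
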